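# Interval Width in Conformal Counterfactual Inference under Hidden Confounding: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data can shorten prediction intervals for counterfactual outcomes when interventional data are scarce. The main theorem of Chen, Guo, Ton and Liu (2024) asserts that, in a Gaussian linear model, their method wTCP-DR is with high probability no wider than a method using interventional data alone, up to $O(\sqrt{\log n/n})$. We show that this theorem is false as stated, even with the exact density ratio, so it cannot be proved at full strength. We give a short, self-contained proof of a corrected finite-sample inequality under the same four assumptions. The original conclusion follows, with a strict gain in width, when the weights ignore the outcome. For a bounded test weight, it also follows when the squared confounding bias and the density ratio error are at most small multiples of $d/m$, the dimension divided by the interventional sample size. Our counterexamples show that the order $d/m$ cannot be improved in either condition.

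## 1 Introduction

A prediction interval for a potential outcome is useful only if it is both valid and short. Weighted conformal prediction [2] provides validity when all confounders are observed [3]. For hidden confounding, Chen et al. [1] proposed weighted transductive conformal prediction with density ratio estimation (wTCP-DR). It reweights $n$ observational samples by a density ratio learned with the help of $m$ interventional samples. The interventional samples already give a valid "naive" interval, so the case for wTCP-DR rests on its width. Theorem 1 of [1] makes this comparison.

That theorem omits a bias. The regression in wTCP-DR is fitted to observational data, so its set is centred at the observational mean and must widen to cover interventional outcomes. More observational data do not remove this cost. The naive interval pays instead for estimation error, of relative order $d/m$. The comparison depends on which cost is larger.

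We therefore do not prove the printed statement. Our results are the following.

(i) We prove a corrected inequality under the original assumptions (Theorem 1).

(ii) We recover the original conclusion under explicit additional conditions (Corollary 1).

(iii) We disprove the printed statement, and show that the bounds on bias and ratio error in (ii) have the right order (Theorem 2).

The argument in [1], the only one we know of, is supported by four propositions and five auxiliary lemmas, including a central limit theorem for weighted quantiles. Our proof of Theorem 1 uses no limit theorem. It needs textbook tail bounds and two lemmas, each proved here in a few lines.

Section 2 defines the two methods and Section 3 states the results. Sections 4 and 5 cover earlier work and conclude. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setting

Fix a treatment. We observe $n$ samples $(x_i,y_i)_{i=1}^n$ from the observational law $p^O$ and $m$ samples from the interventional law $p^I$. The test covariate $x_0$ is drawn from $p^I$. All draws are independent. Write $r=p^I/p^O$ for the joint density ratio, $\hat r>0$ for its estimate, and $\mathbb E_O$ for expectation under $p^O$. The target coverage is $1-\alpha\in(0,1)$. The width $|C|$ of a set is its diameter.

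We adopt three conventions from the proof in [1].

- Regression is ordinary least squares (OLS) on features $\varphi(x)\in\mathbb R^d$.
- The naive method splits its sample into halves of size $k=m/2$. We take $d\le k$, so that OLS is defined.
- The estimate $\hat r$ is a fixed function. If it is fitted on independent data, we condition on those data.

### 2.2 Background: Conformal Prediction

**The Naive Method.** Fit OLS on one half of the interventional sample. Let $q$ be the $\lceil(1-\alpha)(k+1)\rceil$-th smallest absolute residual on the other half, with $q=\infty$ if this rank exceeds $k$. The interval $C_{\rm naive}$ is centred at the fitted value at $x_0$ and has width $2q$.

**wTCP-DR.** For each candidate $\bar y$ in a set $\mathcal Y\subseteq\mathbb R$, put $y_0=\bar y$ and fit OLS on $(x_i,y_i)_{i=0}^n$. Let $s_0,\dots,s_n$ be the absolute residuals, and let $\hat p_i=\hat r(x_i,y_i)/\sum_{j=0}^n\hat r(x_j,y_j)$. The candidate is accepted if $s_0$ is at most the $(1-\alpha)$-quantile of $\sum_{i=1}^n\hat p_i\delta_{s_i}+\hat p_0\delta_\infty$. Equivalently,

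$$
\bar y\in C_{\rm wTCP}\iff \sum_{i=1}^n\hat p_i\,\mathbf 1\{s_i<s_0\}<1-\alpha. \tag{1}
$$

## 3 Width of wTCP-DR

### 3.1 Case Study: Additive Gaussian Noise Model

The assumptions of [1] are these.

- **A1.** Given $x$, the outcome has law $\mathcal N(\theta^{O\top}\varphi(x),\sigma^2)$ under $p^O$ and $\mathcal N(\theta^{I\top}\varphi(x),\sigma^2)$ under $p^I$.
- **A2.** The features have nonsingular laws $\mathcal N(0,\Sigma^O)$ and $\mathcal N(0,\Sigma^I)$, respectively.
- **A3.** $\mathbb E_O(r-\hat r)^2<\infty$ and $\Delta_r:=\mathbb E_O|r-\hat r|<(1-\alpha)/\alpha$.
- **A4.** $\chi^2(p^I\|p^O)<\infty$.

Let $H(u)=\operatorname{erf}(u/\sqrt2)$ be the distribution function of $|\mathcal N(0,1)|$, and put

$$
z=H^{-1}(1-\alpha),\qquad \kappa=zH'(z)\le\sqrt{2/(\pi e)}<\tfrac12 .
$$

In the notation of [1], $\kappa=L_{1-\alpha}\operatorname{erf}^{-1}(1-\alpha)$. Also put

$$
C_{1}=(\theta^I+\theta^O)^\top\Sigma^I(\theta^I+\theta^O),\qquad C_{2}=(\theta^I-\theta^O)^\top\Sigma^I(\theta^I-\theta^O),\qquad
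n_{\rm eff}=\frac{\big(\sum_{i=1}^n\hat r(x_i,y_i)\big)^2}{\sum_{i=1}^n\hat r(x_i,y_i)^2}.
$$

**Claim ([1], Theorem 1).** *Under A1–A4, $|C_{\rm wTCP}|\le|C_{\rm naive}|+O(\sqrt{\log n/n})$ with probability at least $1-\delta_1-\delta_2-\delta_3-\delta_4$. Here $C_\alpha>0$ depends only on $\alpha$, and*

$$
\delta_1=\left(\frac2n\,\frac{1-\alpha-\frac{\Delta_r}{1+\Delta_r}}{\alpha+\frac{\Delta_r}{1+\Delta_r}}\,\frac{p^O(x)}{p^I(x)}\right)^{4\sigma^2\sqrt{C_1/C_2}},\qquad \delta_2=\frac2n,
$$

$$
\delta_3=\exp\Big(-\frac{\kappa^2(d-1)^2}{2(m-1)}\Big),\qquad \delta_4=\exp\Big(-\frac{C_\alpha^2\,n_{\rm eff}}{(m-d)^2}\Big).
$$

The quantity missing from the Claim is the distribution of the observational noise after reweighting. Define

$$
w=\frac{\hat r}{\mathbb E_O\hat r},\qquad F(a)=\mathbb E_O\big[w\,\mathbf 1\{|y-\theta^{O\top}\varphi(x)|\le a\}\big],\qquad N=\frac n{\mathbb E_Ow^2}.
$$

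By A3 and A4, $\mathbb E_Ow^2<\infty$, so $n_{\rm eff}/N\to1$ almost surely. Finally, let

$$
\rho=\frac d{k+1}\in(0,1),\qquad \tau=\sigma z\sqrt{1+\rho/4},\qquad \eta=34\sqrt{\frac{(d+\log n)\log n}{n}}.
$$

We assume $n\ge2$ and make no attempt to optimize constants.

**Theorem 1.** *Assume A1–A4 and $\eta\le1/4$. Let $a,\gamma>0$ satisfy $F(a)\ge1-\alpha+\gamma$, and let $0<\nu\le N$. With probability at least $1-\delta_1'-\delta_2-\delta_3'-\delta_4'$, either $n_{\rm eff}<\nu$ or*

$$
|C_{\rm wTCP}|\le|C_{\rm naive}|+2(a-\tau)+8\eta(\sigma+a), \tag{2}
$$

*where*

$$
\delta_1'=\frac4N+\mathbb P\Big(\sup_{\bar y\in\mathcal Y}w(x_0,\bar y)>\frac{\gamma n}4\Big),\qquad
\delta_3'=\exp\Big(-\frac{\kappa^2d^2}{2(m+2)}\Big)<\delta_3,\qquad
\delta_4'=\exp\Big(-\frac{\gamma^2\nu}{104}\Big).
$$

**Corollary 1.** *There are $c_\alpha,K_\alpha>0$, depending only on $\alpha$, with the following property. Assume A1–A4 and one of these conditions:*

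*(i) $\hat r$ depends only on $x$;*

*(ii) $C_2\le\sigma^2\rho/20$ and $\Delta_r\le c_\alpha\rho$.*

*If $n\ge K_\alpha\rho^{-2}(d+\log n)\log n$, then Theorem 1 holds with $\gamma=c_\alpha\rho$ and with (2) replaced by*

$$
|C_{\rm wTCP}|\le|C_{\rm naive}|-\sigma z\rho/20. \tag{3}
$$

*In this case $\delta_4'\le\exp\big(-(c_\alpha/21)^2\,d^2\nu/(m-d)^2\big)$.*

*Suppose also that $\sup_{\bar y\in\mathcal Y}\hat r(x_0,\bar y)<\infty$ almost surely. Then, with everything else fixed and $n$ large enough, (3) holds with probability at least $1-\delta_3$. In particular the Claim then holds as printed, with no remainder.*

Both results are proved in Appendix A. They compare with the Claim as follows.

1. The term $2(a-\tau)$ is new. For $\hat r=r$, the admissible values of $a$ are those above $z\sqrt{\sigma^2+C_2}$. This term thus weighs the confounding bias against the naive method's estimation error.

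2. The term $\delta_1'$ controls the test weight over all candidates, and some such control is necessary. Suppose $\mathcal Y=\mathbb R$, $\hat r=r$ and $\theta^I\ne\theta^O$. Then $\log r(x_0,\bar y)$ is almost surely a nonconstant affine function of $\bar y$. Hence $\hat p_0>\alpha$ on a half-line, all of which is accepted by (1). The supremum is finite under (i). It is also finite when $\hat r$ is continuous in $y$ and $\mathcal Y$ is bounded, as $\mathcal Y$ is in Proposition 4 of [1].

3. The term $\delta_2$ is unchanged and $\delta_3$ is slightly improved. Because $n_{\rm eff}$ is random, $\delta_4'$ uses a threshold $\nu$ for it. In Corollary 1 the exponent gains a factor $d^2$, up to the constant depending on $\alpha$.

4. For fixed $d$, the remainder in (2) is $O(\log n/\sqrt n)$, which exceeds the claimed one by a factor $\sqrt{\log n}$. In (3) the gain absorbs it entirely.

### 3.2 Counterexamples

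**Theorem 2.** *Fix $\alpha,\beta\in(0,1)$, any $C_\alpha>0$, and any $\mathcal Y\supseteq[-2z,2z]$. There are $m$, $d$, a constant $c>0$, and two models satisfying A1–A4, with*

*(a) $\hat r=r$ and $C_2=4\sigma^2\rho$,*

*(b) $p^I=p^O$ and $\Delta_r\le3\rho$,*

*such that in each model, as $n\to\infty$, we have $\delta_1+\delta_2+\delta_3+\delta_4\to\delta_3<\beta$ almost surely, while*

$$
\liminf_{n\to\infty}\ \mathbb P\big(|C_{\rm wTCP}|\ge|C_{\rm naive}|+c\big)\ge1-\beta .
$$

The proof is in Appendix B. The theorem has three consequences.

1. Taking $\beta<1/2$ refutes the Claim, even if its implied constant may depend on every parameter except $n$. The failure persists for bounded $\mathcal Y$, and the proof shows that it persists when calibration quantiles are compared in place of widths. Model (b) is realized by a completely randomized treatment.

2. Neither bound in condition (ii) can be relaxed by more than a constant factor.

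3. The argument in [1] must contain a gap. Its third step applies a limit theorem for fixed weights to the weights $\hat p_i$. These weights depend on the outcomes, and hence on the scores. The weighted distribution of the scores converges to $F$, which in general differs from the half-normal law $H(\cdot/\sigma)$ used there.

## 4 Related Work

Weighted conformal prediction is due to Tibshirani et al. [2]. Lei and Candès [3] applied it to counterfactuals and bounded the effect of estimated weights by total variation, as we do in Corollary 1. Outcome-dependent weights appear in off-policy prediction [4], where Foffano et al. [5] discuss the cost of centring sets at the behaviour policy. Qchohi et al. [6] combine confounded and randomized data by a different method.

Comparing fitted residuals with the true noise is the standard route to width bounds [7, 8]. Isaev et al. [9] give finite-sample width bounds for split conformalized quantile regression under known, bounded covariate shift. Controlling a weighted quantile through one sum at a fixed threshold is the device of Pournaderi [10], who traces it to Vovk [11].

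The division into three steps follows [1], and our tools are known. The Beta law for split conformal calibration appears in [11]. The chi-square ratio for the prediction error of Gaussian OLS is classical [12]. Lemma 2 is a slightly weaker form of a bound of Marchal and Arbel [13], and we prove it by the usual Stein kernel argument [14]. The exponential inequality in Step three is that of Bercu and Touati [15]. We reprove each in the form needed. What we add is the counterexamples, the corrected statement, and the short route to it. In particular, one Chernoff bound handles the training and calibration errors of the naive method together.

## 5 Conclusion

Assumptions A1–A4 do not ensure that wTCP-DR is as narrow as the naive method. With enough observational data and a controlled test weight, it is strictly narrower once $C_2/\sigma^2$ and $\Delta_r$ are small multiples of $d/m$. For larger multiples it can be strictly wider. These results concern width only, and do not address the coverage results or the experiments of [1].

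## Appendix A. Proof of Theorem 1

Write $\varphi_i=\varphi(x_i)$ and $\varepsilon_i=y_i-\theta^{O\top}\varphi_i$ for $0\le i\le n$. Only $\varepsilon_0$ depends on the candidate $\bar y$. We establish three statements.

**Step one.** Outside an event of probability at most $\delta_3'$, we have $q>\tau$.

**Step two.** Outside an event of probability at most $\delta_2$,

$$
\big|s_i-|\varepsilon_i|\big|\le\eta(\sigma+|\varepsilon_0|)\qquad\text{for all }\bar y\in\mathbb R\text{ and }0\le i\le n. \tag{A.1}
$$

**Step three.** Outside an event of probability at most $\delta_1'+\delta_4'$, either $n_{\rm eff}<\nu$ or

$$
\sum_{i=1}^n\hat p_i\,\mathbf 1\{|\varepsilon_i|\le a\}\ge1-\alpha\qquad\text{for all }\bar y\in\mathcal Y. \tag{A.2}
$$

These imply the theorem. Suppose that $q>\tau$ and that (A.1) and (A.2) hold. Consider a candidate with $|\varepsilon_0|>a+4\eta(\sigma+a)$. Since $\eta\le1/4$, we get $(1-2\eta)|\varepsilon_0|>a+2\eta\sigma$. Every $i$ with $|\varepsilon_i|\le a$ therefore satisfies

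$$
s_i\le a+\eta(\sigma+|\varepsilon_0|)<|\varepsilon_0|-\eta(\sigma+|\varepsilon_0|)\le s_0 .
$$

By (A.2) and (1), the candidate is rejected. Hence $|C_{\rm wTCP}|\le2a+8\eta(\sigma+a)$. Together with $|C_{\rm naive}|>2\tau$, this gives (2).

**Proof of Step one.** Let $j=\lceil(1-\alpha)(k+1)\rceil$. We may assume $j\le k$, since otherwise $q=\infty$. OLS predictions are invariant under invertible linear changes of the features, so we may take $\Sigma^I=I$.

Let $G$ be the Gram matrix of the training half. The coefficient error is $\sigma G^{-1/2}g$, where $g\sim\mathcal N(0,I)$ is independent of $G$. Given the training half, the calibration residuals are thus i.i.d. $\mathcal N(0,\sigma^2/B)$, where $B=(1+g^\top G^{-1}g)^{-1}$. By Lemma 1, $B=S/(S+\|g\|^2)$ with $S\sim\chi^2_{k-d+1}$ independent of $g$. Applying $H$ to the standardized absolute residuals gives i.i.d. uniform variables independent of $B$. Let $U$ be the $j$-th smallest of them. Then

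$$
q=\frac{\sigma H^{-1}(U)}{\sqrt B},\qquad U\sim{\rm Beta}(j,k+1-j),\qquad B\sim{\rm Beta}\Big(\frac{k+1-d}2,\frac d2\Big), \tag{A.3}
$$

with $U$ and $B$ independent, $\mathbb EU=j/(k+1)\ge1-\alpha$ and $\mathbb EB=1-\rho$.

Put $t=1+\rho/4$. The function $u\mapsto H(z\sqrt u)$ is concave, with value $1-\alpha$ and slope $\kappa/2$ at $u=1$. So $q\le\tau$ implies

$$
U\le H(z\sqrt{tB})\le \mathbb EU+\tfrac\kappa2(tB-1).
$$

Since $1-t(1-\rho)=\rho(3+\rho)/4$, this gives

$$
V:=\tfrac{\kappa t}2(B-\mathbb EB)-(U-\mathbb EU)\ \ge\ \frac{\kappa\rho(3+\rho)}8 .
$$

By Lemma 2 and independence, $\mathbb Ee^{\lambda V}\le e^{\lambda^2v/2}$, where

$$
v=\frac{\kappa^2t^2+2}{8(k+1)}\le\frac{t^2+8}{32(k+1)}\le\frac{(3+\rho)^2}{32(k+1)} .
$$

Chernoff's bound yields $\mathbb P(q\le\tau)\le\exp(-\kappa^2\rho^2(k+1)/4)=\delta_3'$. Finally, $\delta_3'<\delta_3$ because

$$
(1-1/d)^2\le(1-1/k)^2<\frac{2k-1}{2k+2}=\frac{m-1}{m+2}.\qquad\square
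$$

**Proof of Step two.** Let $\Phi$ have rows $\varphi_0^\top,\dots,\varphi_n^\top$, and let $P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$. The residual vector is $\varepsilon-P\varepsilon$, so

$$
\big|s_i-|\varepsilon_i|\big|\le|P_{i0}|\,|\varepsilon_0|+|\xi_i|,\qquad \xi_i=\sum_{j=1}^nP_{ij}\varepsilon_j .
$$

Neither $P$ nor $\xi$ depends on $\bar y$. Since $P$ is an orthogonal projection, $|P_{i0}|\le\max_jP_{jj}$. Given the features, $\xi_i$ is centred Gaussian with variance at most $\sigma^2P_{ii}$. It remains to bound the diagonal of $P$.

Change coordinates so that $\Sigma^O=I$. By A4 and Jensen's inequality, the two laws of any unit projection of $\varphi$ have finite $\chi^2$ divergence. If its interventional variance is $s^2$, this says $\int e^{-u^2/s^2+u^2/2}\,du<\infty$, that is, $s^2<2$. Hence every $\|\varphi_i\|^2$, including $i=0$, is stochastically at most $2\chi^2_d$.

Let $G_i$ be the Gram matrix of $n-1$ observational feature vectors with indices other than $i$. Since $G_i\preceq\Phi^\top\Phi$, Lemma 1 gives

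$$
P_{ii}\le\varphi_i^\top G_i^{-1}\varphi_i=\|\varphi_i\|^2/S_i,\qquad S_i\sim\chi^2_{n-d}.
$$

We use the standard Chernoff bounds

$$
\mathbb P(\chi_d^2\ge2d+4u)\le e^{-u},\qquad \mathbb P(\chi^2_\ell\le\ell/4)\le e^{-\ell/4},\qquad \mathbb P(|\mathcal N(0,1)|>u)\le2e^{-u^2/2}.
$$

The condition $\eta\le1/4$ implies $n\ge\max(2d,24\log n)$. So for each $i$, with probability at least $1-4n^{-3}$,

$$
\|\varphi_i\|^2\le4d+24\log n,\qquad S_i\ge n/8,\qquad|\xi_i|\le\sigma\sqrt{6P_{ii}\log n}.
$$

These hold for all $i$ outside an event of probability at most $4(n+1)/n^3\le2/n$. They give

$$
P_{ii}\le\frac{192(d+\log n)}n\le\frac{\eta^2}{6\log n}.
$$

Therefore $|P_{i0}|\le\eta$ and $|\xi_i|\le\sigma\eta$, which proves (A.1). $\square$

**Proof of Step three.** Put $w_i=w(x_i,y_i)$, $W=\sum_{i=1}^nw_i$ and

$$
Z_i=w_i\big(F(a)-\mathbf 1\{|\varepsilon_i|\le a\}\big),\qquad1\le i\le n.
$$

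The $Z_i$ are i.i.d. and centred, with $|Z_i|\le w_i$. By Chebyshev's inequality, outside an event of probability at most $\delta_1'$,

$$
n/2\le W\le3n/2\qquad\text{and}\qquad w_0\le\gamma n/4\ \text{ for all }\bar y\in\mathcal Y. \tag{A.4}
$$

If also $\sum_iZ_i\le\gamma n/4$, then

$$
\sum_{i=1}^nw_i\mathbf 1\{|\varepsilon_i|\le a\}=F(a)W-\sum_iZ_i\ge(1-\alpha)W+\frac{\gamma n}4\ge(1-\alpha)(W+w_0),
$$

which is (A.2). Under (A.4), $n_{\rm eff}\ge\nu$ implies $\sum_iZ_i^2\le W^2/\nu\le9n^2/(4\nu)$. It therefore suffices to bound the probability of

$$
\mathcal E=\Big\{\sum_iZ_i>\frac{\gamma n}4,\quad\sum_iZ_i^2\le\frac{9n^2}{4\nu}\Big\}.
$$

For real $u$ we have $e^{u-u^2/2}\le(1-u+u^2/2)^{-1}\le1+u+u^2/2$. The second inequality holds because the two quadratics have product $1+u^4/4$. Since $n\mathbb EZ_1^2\le n^2/N\le n^2/\nu$, it follows that

$$
\mathbb E\exp\Big(\lambda\sum_iZ_i-\frac{\lambda^2}2\sum_iZ_i^2\Big)\le\Big(1+\frac{\lambda^2}2\mathbb EZ_1^2\Big)^n\le\exp\Big(\frac{\lambda^2n^2}{2\nu}\Big).
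$$

For $\lambda>0$, Markov's inequality gives $\mathbb P(\mathcal E)\le\exp\big(-\lambda\gamma n/4+13\lambda^2n^2/(8\nu)\big)$. At $\lambda=\gamma\nu/(13n)$ the right side equals $\delta_4'$. $\square$

**Proof of Corollary 1.** Take $a=\sigma z(1+\rho/20)$ and $c_\alpha=\frac12\big(H(42z/41)-H(z)\big)$. By concavity of $H$,

$$
H\big(z(1+\rho/41)\big)\ge1-\alpha+2c_\alpha\rho .
$$

Under (i), the weight is independent of the noise, so $F(a)=H(a/\sigma)\ge1-\alpha+c_\alpha\rho$.

Under (ii), note that $\mathbb E_O|w-\hat r|=|1-\mathbb E_O\hat r|\le\Delta_r$. The laws $wp^O$ and $p^I$ are therefore at total variation distance $\frac12\mathbb E_O|w-r|\le\Delta_r$. Under $p^I$, the variable $y-\theta^{O\top}\varphi(x)$ is $\mathcal N(0,\sigma^2+C_2)$, and $\sqrt{\sigma^2+C_2}\le\sigma(1+\rho/40)$. Since $(1+\rho/20)/(1+\rho/40)\ge1+\rho/41$,

$$
F(a)\ge H\big(z(1+\rho/41)\big)-\Delta_r\ge1-\alpha+c_\alpha\rho .
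$$

So $\gamma=c_\alpha\rho$ is admissible in both cases. Next, $\tau\ge\sigma z(1+\rho/10)$ gives $2(a-\tau)\le-\sigma z\rho/10$. With $K_\alpha=(5440(1+2z)/z)^2$, the condition on $n$ gives

$$
\eta\le \frac{z\rho}{160(1+2z)}\le\frac14,\qquad\text{and hence}\qquad 8\eta(\sigma+a)\le\frac{\sigma z\rho}{20}.
$$

Thus (2) implies (3). The bound on $\delta_4'$ follows from $\rho\ge d/m\ge d/(2(m-d))$ and $4\cdot104\le21^2$.

For the last assertion take $\nu=N/2$. As $n\to\infty$, each of $\delta_1'$, $\delta_2$, $\delta_4'$ and $\mathbb P(n_{\rm eff}<\nu)$ tends to zero. Their sum is eventually below the fixed positive number $\delta_3-\delta_3'$. $\square$

## Appendix B. Proof of Theorem 2

**The models.** Let $m$ be large and even, and let $d=\lceil m^{3/4}\rceil$, so that $\rho\sim2m^{-1/4}$. Take $\varphi(x)=x$, $\Sigma^O=\Sigma^I=I$, $\sigma=1$, and $\theta^O=b$ with $\|b\|^2=4\rho$. Write $\varepsilon=y-b^\top x$.

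(a) Let $\theta^I=2b$ and $\hat r=r=\exp\big(\varepsilon\, b^\top x-(b^\top x)^2/2\big)$. Then $C_2=4\rho$, $C_1/C_2=9$, and

$$
\mathbb E_Or^2=\mathbb Ee^{(b^\top x)^2}=(1-8\rho)^{-1/2}.
$$

(b) Let $\theta^I=b$, so that $r=1$. Let $\hat r$ be the ratio of the $\mathcal N(0,1+4\rho)$ density to the $\mathcal N(0,1)$ density, evaluated at $\varepsilon$. Then, for small $\rho$,

$$
\Delta_r^2\le\mathbb E_O(\hat r-1)^2=(1-16\rho^2)^{-1/2}-1\le9\rho^2 .
$$

For large $m$, both models satisfy A1–A4. In both, $w=\hat r$ and $F(a)=H(a/\sqrt{1+4\rho})$. Put $z_\ell=z\sqrt{1+\ell\rho}$, so that $F(z_4)=1-\alpha$.

**Choice of $m$.** In (A.3), Lemma 2 gives $U=1-\alpha+O_{\mathbb P}(m^{-1/2})$ and $B=1-\rho+O_{\mathbb P}(m^{-1/2})$. Since $m^{-1/2}=o(\rho)$ and $H^{-1}$ is smooth near $1-\alpha$,

$$
q^2=z^2\big(1+\rho+o_{\mathbb P}(\rho)\big).
$$

Also $b^\top x_0\to0$ in probability, and $\delta_3\to0$ because $d^2/m\to\infty$. Fix $m$ large enough that the models are valid, $\rho<1/8$, $\delta_3<\beta$, and the event

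$$
\mathcal A=\{q\le z_2,\ |b^\top x_0|\le z/2\}
$$

has probability at least $1-\beta$. Since $z_3<3z/2$, on $\mathcal A$ the interval $J=[b^\top x_0-z_3,\ b^\top x_0+z_3]$ lies in $[-2z,2z]\subseteq\mathcal Y$.

**The limit $n\to\infty$.** The base of $\delta_1$ is $O(1/n)$. Its exponent is $12$ in (a) and $+\infty$ in (b), where $C_1>0=C_2$. Thus $\delta_1\to0$. Clearly $\delta_2\to0$, and $\delta_4\to0$ almost surely because $n_{\rm eff}\to\infty$.

Fix $a\in(z_3,z_4)$, and take $n$ so large that $\eta\le1/4$ and $2\eta(1+z_3)\le a-z_3$. Suppose (A.1) holds and $\bar y\in J$. Then $s_i<s_0$ implies $|\varepsilon_i|\le a$, so

$$
\sum_{i=1}^n\hat p_i\mathbf 1\{s_i<s_0\}\le\frac{\sum_{i=1}^nw_i\mathbf 1\{|\varepsilon_i|\le a\}}{\sum_{i=1}^nw_i}.
$$

The right side does not depend on $\bar y$, and it converges almost surely to $F(a)<1-\alpha$. By (1), with probability at least $1-\beta-o(1)$, the event $\mathcal A$ holds and $J\subseteq C_{\rm wTCP}$. Then

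$$
|C_{\rm wTCP}|-|C_{\rm naive}|\ge2(z_3-z_2)=:c>0 .
$$

The inequality $s_i\le z_3$ also implies $|\varepsilon_i|\le a$. So on the same event, the calibration quantile of wTCP-DR exceeds $z_3$ at every $\bar y\in J$, while $q\le z_2$. $\square$

## Appendix C. Auxiliary Lemmas

**Lemma 1.** *Let $G=X^\top X$, where $X$ is an $\ell\times d$ matrix of independent standard Gaussians and $\ell\ge d$. Let $v\neq0$ be a random vector independent of $X$. Then $\|v\|^2/(v^\top G^{-1}v)$ has law $\chi^2_{\ell-d+1}$ and is independent of $v$.*

*Proof.* Condition on $v$. By rotation invariance we may take $v/\|v\|=e_1$. By the Schur complement formula, $1/(G^{-1})_{11}$ is the squared distance from the first column of $X$ to the span of the other $d-1$ columns. Given those columns, this is the squared norm of a standard Gaussian vector in dimension $\ell-d+1$. $\square$

**Lemma 2.** *If $X\sim{\rm Beta}(a,b)$ has mean $\mu$, then $\mathbb Ee^{\lambda(X-\mu)}\le\exp\big(\lambda^2/(8(a+b))\big)$ for all real $\lambda$.*

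*Proof.* The density $f$ satisfies $\big(x(1-x)f(x)\big)'=-(a+b)(x-\mu)f(x)$, and $x(1-x)f(x)$ vanishes at $0$ and $1$. Let $M(\lambda)=\mathbb Ee^{\lambda(X-\mu)}$. Integration by parts gives

$$
M'(\lambda)=\frac{\lambda}{a+b}\,\mathbb E\big[X(1-X)e^{\lambda(X-\mu)}\big].
$$

Since $0\le X(1-X)\le1/4$, we get $|(\log M)'(\lambda)|\le|\lambda|/(4(a+b))$. Integrating from $0$ proves the lemma. $\square$
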